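# How Hard Is It to Explain a Small Ensemble?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of a few decision trees are easier to explain than ensembles of a few linear models. Bassan, Amir, Zehavi and Katz (2025) established this separation, but left the exact complexity of most tree queries unresolved. We determine all of them, with the number of trees as the parameter. Minimum contrastive reasons, previously located between W[1] and W[P], are complete for W(Maj)[2], the second level of the W-hierarchy with majority gates. In particular, they are W[2]-hard. Completion counts and Shapley values are equivalent to the counting version of this class, and minimum sufficient reasons are $\exists^*\forall^k$-W[1]-complete. For two linear models on $n$ features, minimum sufficient reasons are $\Sigma_2^P$-hard to approximate within $n^{1-\varepsilon}$. Our main tool is a normal form for weft-two circuits with symmetric gates, which also shows that Maximum $k$-Coverage is W(Maj)[2]-complete.

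## 1. Introduction

A decision tree or a linear classifier is usually regarded as interpretable, while a vote among several of them is not. One way to make this precise is to measure the computational cost of explaining a prediction (Barceló et al., 2020).

Bassan et al. (2025) studied how this cost depends on the number $k$ of base models. Their central theorem says that $k$ trees are easier to explain than $k$ linear models, for five standard queries. It leaves several questions open: (i) Where between W[1] and W[P] does the search for a smallest contrastive reason lie? They raise this question explicitly. (ii) Where between #W[1] and XP do Shapley values lie? (iii) Where between para-NP and XNP do smallest sufficient reasons lie? (iv) Does the separation survive if approximate answers are allowed?

**Our Contributions.** We answer all four questions. Table 1 compares our results with the earlier bounds, and Theorem 5.2 collects them.

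**Table 1.** Complexity parameterized by the number of base models. "C" means complete, and "E" means equivalent under fpt Turing reductions. The queries are defined in Section 3.

| Query | Base models | Bassan et al. (2025) | This work |
|---|---|---|---|
| CSR | trees | coW[1]-C | unchanged |
| MCR | trees | W[1]-hard, in W[P] | **W(Maj)[2]-C** |
| CC | trees | stated as #W[1]-C (see Section 4.3) | **#W(Maj)[2]-E** |
| SHAP | trees | #W[1]-hard, in XP | **#W(Maj)[2]-E** |
| MSR | trees | para-NP-hard, in XNP | **$\exists^*\forall^k$-W[1]-C** |
| MSR | linear | $\Sigma_2^P$-C for $k=5$ | **$\Sigma_2^P$-hard within $n^{1-\varepsilon}$ for $k=2$** |

### 1.1 Negative Complexity Corollaries

- **A few trees pose problems beyond Clique.** Checking a sufficient reason amounts to a clique search among leaves. Minimizing a contrastive reason is W[2]-hard, and computing a Shapley value is #W[2]-hard.
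- **Two linear models admit essentially no approximation.** Unless the polynomial hierarchy collapses, no polynomial-time algorithm with a SAT oracle approximates their smallest sufficient reason within $n^{1-\varepsilon}$.

### 1.2 Positive Complexity Corollaries

- **Three tree queries reduce to one coverage problem.** Contrastive reasons reduce to Maximum $k$-Coverage. Completion counts and Shapley values reduce to its counting version, for arbitrary voting weights and product distributions.

The body of the paper gives statements and proof sketches. Full proofs are in the appendix.

## 2. Preliminaries

**Complexity Classes.** An *fpt* algorithm runs in time $g(k)N^{O(1)}$ on inputs of size $N$, where $g$ is computable. In an fpt reduction, whether many-one, parsimonious or Turing, every new parameter is bounded by a computable function of $k$.

Circuits may have parallel wires, and their size counts nodes and wires. A gate is *symmetric* if its value is a function, given as a table, of the number of incoming wires that carry 1. A *majority* gate outputs 1 when more than half of them do. A gate is *small* if its fan-in is at most 3, and *large* otherwise. The *weft* is the largest number of large gates on a path. *Weighted satisfiability* asks for a satisfying assignment with exactly $k$ ones, with parameter $k$.

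W[$t$] consists of the problems that fpt-reduce to weighted satisfiability of AND/OR/NOT circuits of weft at most $t$ and some constant depth. Using only majority gates instead gives W(Maj)[$t$] (Fellows et al., 2010; Barceló et al., 2020). Counting assignments, with parsimonious reductions, gives #W[$t$] and #W(Maj)[$t$]. We have
$$\mathrm{W}[1]\subseteq \mathrm{W}[2]\subseteq \mathrm{W(Maj)}[2]\subseteq \mathrm{W[SAT]}\subseteq \mathrm{W[P]}.$$

The class $\exists^*\forall^k$-W[1] (de Haan & Szeider, 2017) consists of the problems that fpt-reduce to the following one, for some constant depth. Given an AND/OR/NOT circuit $C(\alpha,\beta)$ of weft 1, is there an $\alpha$ such that $C(\alpha,\beta)=1$ for every $\beta$ with exactly $k$ ones? This class contains para-NP and coW[1], and is contained in XNP.

**Setting.** We explain a model $f:\{0,1\}^n\to\{0,1\}$ at an instance $x$. The vector $(x_S;z_{\bar S})$ agrees with $x$ on $S$ and with $z$ elsewhere. Brackets around a statement denote its truth value.

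## 3. Base-Model and Explanation Types

### 3.1 Ensemble and Base-Model Types

We use the models of Bassan et al. (2025). A base model is a decision tree or a *perceptron* $[w\cdot z+b\ge0]$, whose rational coefficients are written in binary. A majority ensemble of $f_1,\dots,f_k$ outputs $[\sum_i f_i(z)\ge\lceil k/2\rceil]$, and a weighted ensemble outputs $[\sum_i\omega_if_i(z)\ge0]$. A weighted ensemble can simulate a majority ensemble using one extra constant model. Our results in Table 1 hold for both rules.

### 3.2 Explanation Types

A set $S\subseteq[n]$ is a *sufficient reason* if $f(x_S;z_{\bar S})=f(x)$ for every $z$. It is a *contrastive reason* if $\bar S$ is not sufficient. Each query receives $f$ and $x$.

> **CSR (Check Sufficient Reason).** Given $S$, is it sufficient?
>
> **MSR (Minimum Sufficient Reason).** Given $d$, is there a sufficient reason of size at most $d$?
>
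> **MCR (Minimum Change Required).** Given $d$, is there a contrastive reason of size at most $d$?
>
> **CC (Count Completions).** Given $S$, compute the fraction of $z$ with $f(x_S;z_{\bar S})=f(x)$.
>
> **SHAP.** Given $i$ and a product distribution $p$ with rational marginals, compute
> $$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(v(S\cup\{i\})-v(S)\big),$$
> where $v(S)=\mathbb E_{z\sim p}f(x_S;z_{\bar S})$.

## 4. The Number of Decision Trees in an Ensemble

An input selects one leaf in each tree. Whether $k$ leaves can be reached together depends only on pairs of leaves. The cost of reaching them, however, is the size of a union of $k$ sets. We first determine what such unions can express.

### 4.1 From Circuits to Unions

A *set system with $K$ lists* consists of a universe $U$, nonempty index sets $X_1,\dots,X_K$, and sets $A_{i,j}\subseteq U$ for $j\in X_i$. For $a\in X=\prod_iX_i$, put
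$$\operatorname{cov}(a)=|A_{1,a_1}\cup\dots\cup A_{K,a_K}|.$$

**Proposition 4.1.** *Fix a depth $h\ge1$ and a sign $\pm$. Let $C$ be a circuit of symmetric gates with weft at most 2 and depth at most $h$. From $(C,k)$ one can compute, in fpt time, a set system with at most $2^k+3^h$ lists and an integer $t\ge0$ such that*
$$\operatorname{cov}(a)=t\pm P(a)\qquad(a\in X).$$
*Here $P\ge0$, and the number of zeros of $P$ equals the number of satisfying assignments of $C$ with $k$ ones.*

*Proof Sketch.* We write a multiple of each lower gate as a short signed sum of indicators of product sets. Additional lists guess the number of ones entering each upper gate, and $P$ charges the squared error of these guesses. Complementation removes the signs. See Appendix A.

Maximum $k$-Coverage asks whether $k$ sets from a given family cover at least a given number of elements.

**Proposition 4.2.** *Weighted satisfiability for constant-depth, weft-2 circuits of symmetric gates is in W(Maj)[2], and its counting version is in #W(Maj)[2]. Moreover, the following are W(Maj)[2]-complete: (i) Maximum $k$-Coverage, parameterized by $k$; (ii) MCR for majority ensembles of arbitrarily many perceptrons with unary integer coefficients, parameterized by $d$.*

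The proof is in Appendix B.

### 4.2 Contrastive Reasons

**Proposition 4.3.** *MCR for ensembles of $k$ decision trees is W(Maj)[2]-complete.*

*Proof Sketch.* Tree $i$ reads a fixed-weight encoding of $a_i$ and accepts if all features in $A_{i,a_i}$ equal 1. The cheapest way to satisfy all trees minimizes $\operatorname{cov}$. Conversely, one symmetric gate above a layer of OR gates counts the features that a choice of leaves changes. See Appendix C.

Bassan et al. attribute the gap between W[1] and W[P] to the way the W-hierarchy treats numerical bounds. Proposition 4.3 shows that membership in W[1] would in fact give W[1] = W[2]. By Proposition 4.2(ii), changing the vote of $k$ trees under an arbitrary budget is fpt-equivalent to changing the vote of arbitrarily many small-weight linear models under budget $k$.

### 4.3 Completion Counts and Shapley Values

**Proposition 4.4.** *CC and SHAP for ensembles of $k$ decision trees are #W(Maj)[2]-hard under fpt Turing reductions, and both fpt Turing reduce to a problem in #W(Maj)[2]. Hardness of SHAP holds for the uniform distribution.*

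*Proof Sketch.* After elements are duplicated, the digits of one model count list the number of tuples with each value of $\operatorname{cov}$. In the other direction, discrete logarithms modulo small primes turn products of probabilities into weighted union sizes. See Appendix D.

Bassan et al. state that CC and uniform SHAP are #W[1]-complete. Their membership argument counts compatible tuples of leaves, but different tuples are reached by different numbers of inputs. By Proposition 4.4, those membership claims would make all of #W[2] fpt Turing reducible to #W[1]. Their XP bounds and their separation theorem are unaffected.

### 4.4 Sufficient Reasons

**Proposition 4.5.** *MSR for ensembles of $k$ decision trees is $\exists^*\forall^k$-W[1]-complete.*

*Proof Sketch.* The number of ones entering a large gate is a constant-degree polynomial in the universal variables. One tree forces a small sufficient reason to encode an existential assignment and the resulting coefficients. The other trees evaluate the polynomials at a point with $k$ ones, one monomial per tree. See Appendix E.

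## 5. The Number of Linear Models in an Ensemble

### 5.1 Two Linear Models

**Proposition 5.1.** *For every $\varepsilon>0$, the following is $\Sigma_2^P$-hard. Given an ensemble of two perceptrons on $n$ features, an instance, and $d\ge1$, distinguish whether the smallest sufficient reason has size at most $d$ or greater than $n^{1-\varepsilon}d$.*

*Proof Sketch.* Two perceptrons can test a system of linear equations, and such a system can simulate a circuit. The difficulty is that a sufficient reason may fix auxiliary features of the simulation. We encode the auxiliary values so that any assignment stays available after linearly many features are fixed, using only an almost linear number of features. See Appendix F.

MSR for one perceptron is solvable in polynomial time (Barceló et al., 2020), and the ratio $n$ is trivial for nonconstant models. Thus both the number of models and the exponent are best possible.

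### 5.2 Tree Ensembles vs. Linear Model Ensembles

Propositions 4.3–4.5 and 5.1 give our main result.

**Theorem 5.2.** *For ensembles of $k$ decision trees, parameterized by $k$: (i) MCR is W(Maj)[2]-complete; (ii) CC and SHAP are #W(Maj)[2]-equivalent; (iii) MSR is $\exists^*\forall^k$-W[1]-complete. For ensembles of two linear models, (iv) MSR is $\Sigma_2^P$-hard to approximate within $n^{1-\varepsilon}$, for every $\varepsilon>0$.*

For comparison with (iv), consider $k$ trees with at most $m$ leaves each. Their sufficient reasons are the hitting sets of at most $m^k$ explicitly computable sets (Ignatiev et al., 2020; Bassan et al., 2025). The standard greedy algorithm therefore achieves ratio $1+k\ln m$, in polynomial time for fixed $k$.

## 6. Practical Implications

The appropriate solver depends on the query. Clique solvers suit CSR, but MCR has no fpt reduction to Clique unless W[1] = W[2]. Coverage solvers match it exactly. MSR has an fpt encoding into SAT only if every problem in $\exists^*\forall^k$-W[1] has one. Accepting a somewhat longer sufficient reason helps greatly for a few trees, and hardly at all for two linear models in the worst case.

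## 7. Related Work

**Explanations.** The closest work is Bassan et al. (2025). Ordyniak et al. (2024, 2025) also study the number of trees as a parameter. They obtain W[1]-hardness and XP membership for MCR, and para-NP- and coW[1]-hardness for MSR. We use their trees that accept a prescribed list of points. Barceló et al. (2020) brought the W(Maj)-hierarchy into explainability, with nonmatching bounds for neural networks. The links between Shapley values and expectations that we use are due to Owen (1972), Van den Broeck et al. (2022) and Arenas et al. (2023).

**Coverage and majority gates.** Maximum $k$-Coverage was known to be W[2]-hard and in W[P] (Skowron & Faliszewski, 2013). Bonnet et al. (2016) placed it in the second level of a counting weft hierarchy. Bredereck et al. (2014, Key Question 8) asked for accessible complete problems for the W(Maj)-hierarchy, and Proposition 4.2 supplies such problems for its second level. Our use of digit vectors and squared errors follows ideas of Abboud et al. (2014). Related reductions to inner-product problems appear in fine-grained complexity (Chen & Williams, 2019; Bringmann et al., 2021).

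**Interdiction.** Grüne and Wulf (2025) prove that blocking all Subset Sum solutions with few items is $\Sigma_2^P$-complete. With the two-perceptron equality test of Bassan et al., this already gives *exact* hardness for $k=2$. The new content of Proposition 5.1 is the approximation gap, which we transfer from Umans (1999) and Ta-Shma et al. (2007). Our encoding adapts packed multiplicative secret sharing (Franklin & Yung, 1992), with factorial scaling as in Shoup (2000).

## 8. Limitations and Future Work

Our reductions are unconditional, but reading them as separations requires the relevant classes to differ. We do not determine whether W(Maj)[2] equals W[2] or contains W[3]. The ratio in Proposition 5.1 is measured in the number of features, and its perceptrons use weights of polynomial bit length. All results concern worst-case instances with Boolean features.

## 9. Conclusion

All five queries now have matching upper and lower bounds for ensembles of few trees. Checking a reason is a problem about pairs of leaves, minimizing a change and attributing a prediction are problems about unions, and minimizing a sufficient reason adds an unrestricted existential quantifier. Two linear models already make the last task essentially inapproximable.

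## References

- Abboud, Lewi, Williams (2014). Losing weight by gaining edges. *ESA*.
- Arenas, Barceló, Bertossi, Monet (2023). On the complexity of SHAP-score-based explanations. *JMLR*.
- Barceló, Monet, Pérez, Subercaseaux (2020). Model interpretability through the lens of computational complexity. *NeurIPS*.
- Bassan, Amir, Zehavi, Katz (2025). What makes an ensemble (un) interpretable? *ICML*.
- Bonnet, Paschos, Sikora (2016). Parameterized exact and approximation algorithms for maximum $k$-set cover and related satisfiability problems. arXiv:1309.4718.
- Bredereck, Chen, Faliszewski, Guo, Niedermeier, Woeginger (2014). Parameterized algorithmics for computational social choice: nine research challenges. arXiv:1407.2143.
- Bringmann, Cassis, Fischer, Künnemann (2021). Fine-grained completeness for optimization in P. *APPROX*.
- Chen, Williams (2019). Stronger connections between circuit analysis and circuit lower bounds, via PCPs of proximity. *CCC*.
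- de Haan, Szeider (2017). Parameterized complexity classes beyond para-NP. *JCSS*. See also arXiv:1312.1672.
- Fellows, Flum, Hermelin, Müller, Rosamond (2010). W-hierarchies defined by symmetric gates. *Theory of Computing Systems*.
- Franklin, Yung (1992). Communication complexity of secure computation. *STOC*.
- Grüne, Wulf (2025). The complexity of blocking all solutions. arXiv:2502.05348.
- Ignatiev, Narodytska, Asher, Marques-Silva (2020). From contrastive to abductive explanations and back again. *AIxIA*.
- Ordyniak, Paesani, Rychlicki, Szeider (2024, 2025). Explaining decisions in ML models: a parameterized complexity analysis. *KR*; extended Part I, arXiv:2511.03545.
- Owen (1972). Multilinear extensions of games. *Management Science*.
- Shoup (2000). Practical threshold signatures. *EUROCRYPT*.
- Skowron, Faliszewski (2013). Approximating the MaxCover problem with bounded frequencies in FPT time. arXiv:1309.4405.
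- Ta-Shma, Umans, Zuckerman (2007). Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*.
- Umans (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*.
- Van den Broeck, Lykov, Schleich, Suciu (2022). On the tractability of SHAP explanations. *JAIR*.

# Appendix

Appendices A–E prove Propositions 4.1–4.5, in order. Appendix F proves Proposition 5.1.

## A. Proof of Proposition 4.1

### A.1 Rectangle Sums

A *rectangle* in $X=\prod_{i\le K}X_i$ is a set $R=\prod_iR_i$ with $R_i\subseteq X_i$. A *rectangle sum of length $s$* is an expression $\sum_{j\le s}\pm\mathbf 1_{R^j}$, with repetitions allowed. The intersection of two rectangles is a rectangle. Hence lengths add under sums and multiply under products.

**Lemma A.1.** *From a rectangle sum $F$ of length $s$ one can compute, in polynomial time, a set system with $|U|\le Ks$ and an integer $t\ge0$ such that $\operatorname{cov}=t+F$.*

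*Proof.* Let $U$ be a list of rectangles, with repeated entries treated as different elements. Put $A_{i,j}=\{R\in U:j\notin R_i\}$. Then $\operatorname{cov}=\sum_{R\in U}(1-\mathbf 1_R)$.

For each term $-\mathbf 1_R$ of $F$, put $R$ in $U$. It contributes $1-\mathbf 1_R$. For each term $+\mathbf 1_R$, put in $U$ the $K$ rectangles
$$R_1\times\dots\times R_{i-1}\times(X_i\setminus R_i)\times X_{i+1}\times\dots\times X_K\qquad(i\in[K]).$$
They partition $X\setminus R$, so together they contribute $K-1+\mathbf 1_R$. ∎

A *$W$-test* is a function $\theta(a)=\tau\big(\sum_iw_i(a_i)\big)$, where $w_i:X_i\to\{0,\dots,W\}$ and $\tau:\{0,\dots,KW\}\to\{0,1\}$ are given by tables.

**Lemma A.2.** *For $W\ge1$ there is a positive integer $\Lambda\le((K+1)W)^3$, depending only on $K$ and $W$, with the following property. For every $W$-test $\theta$, a rectangle sum for $\Lambda\theta$ can be computed in time $g(K)(W+\sum_i|X_i|)^{O(1)}$.*

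*Proof.* Put $B=K+1$, and let $D$ be least with $B^D>W$. By Bertrand's postulate there is a prime $q$ with $B^2<q<2B^2\le B^3$. Set $\Lambda=q^D\le(BW)^3$.

Let $u_i(a_i)\in\{0,\dots,K\}^D$ be the vector of base-$B$ digits of $w_i(a_i)$, and let $u(a)=\sum_iu_i(a_i)$, added without carries. This vector determines $\sum_iw_i(a_i)$. Its entries are at most $K^2<q$, so it is in turn determined by its residue modulo $q$. We can therefore list a set $Y\subseteq\mathbb F_q^D$ such that $\theta(a)=\sum_{y\in Y}[u(a)=y]$, with equality taken over $\mathbb F_q$.

A nonzero linear form takes all values equally often. Thus, for every $u\in\mathbb F_q^D$,
$$\sum_{\rho\in\mathbb F_q^D}\big([\rho\cdot u=0]-[\rho\cdot u=1]\big)=\Lambda\,[u=0].$$
It follows that
$$\Lambda\theta(a)=\sum_{y\in Y}\sum_{\rho\in\mathbb F_q^D}\big([\rho\cdot u(a)=\rho\cdot y]-[\rho\cdot u(a)=\rho\cdot y+1]\big).$$
Each condition $\rho\cdot u(a)=s$ defines a disjoint union of $q^{K-1}$ rectangles, namely $\prod_i\{j:\rho\cdot u_i(j)=s_i\}$ for $s_1+\dots+s_K=s$. The total length is at most $2\Lambda^2q^{K-1}$, and all terms are explicit. ∎

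### A.2 Decomposing the Circuit

Let $C$ have size $N$ and inputs $y_1,\dots,y_\nu$. Assume $1\le k\le\nu$, as the other cases are trivial. Put
$$c=3^h,\qquad W=2^cN,\qquad \mathcal I=\{I\subseteq[k]:|I|\le c\}.$$

The *frontier* of an input or a large gate consists of that node. The frontier of a small gate is the union of the frontiers of its predecessors. A frontier has at most $c$ members, and their values determine the value of the node.

The members of the output's frontier are the *top* nodes. A node is *basic* if it is an input, or a large gate with no other large gate among its ancestors. In weft 2, the frontier of any predecessor of a large gate consists of basic nodes. In weft 1, all top nodes are basic.

The *count* $\sigma_v$ of a large gate is the number of its incoming wires that carry 1. The count of an input is its value. In both cases the value of $v$ is $\tau_v(\sigma_v)$ for a known table $\tau_v$, which we extend by zero to all integers.

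For basic $v$, the count is a sum of at most $N$ Boolean functions of at most $c$ inputs each. Expanding each function as a multilinear polynomial gives
$$\sigma_v=\sum_{T\subseteq[\nu],\,|T|\le c}\gamma_{v,T}\prod_{j\in T}y_j,$$
with integers $|\gamma_{v,T}|\le W$ computable in polynomial time. If the ones of $y$ are at positions $j_1<\dots<j_k$, then
$$\sigma_v=\sum_{I\in\mathcal I}\gamma_{v,\{j_i:\,i\in I\}}.\tag{1}$$

### A.3 The Construction

For each $I\in\mathcal I$, introduce a coordinate $a_I$ that ranges over the strictly increasing maps $I\to[\nu]$. For each top node $v$, introduce a coordinate $s_v\in\{0,\dots,N\}$. These $K\le2^k+c$ coordinates define $X$.

Call $a\in X$ *coherent* if any two maps $a_I,a_J$ agree on $I\cap J$. Since $\mathcal I$ contains all singletons and pairs, coherent families of maps correspond bijectively to increasing maps $[k]\to[\nu]$, and hence to assignments with $k$ ones.

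Call a function on $X$ *short* if a rectangle sum for it can be computed in time $g(k)N^{O(1)}$, where the exponent depends only on $h$.

For basic $v$, define
$$\theta_v(a)=\tau_v\Big(\sum_{I\in\mathcal I}\gamma_{v,\operatorname{im}a_I}\Big).$$
Adding $W$ to each summand and shifting the table shows that $\theta_v$ is a $2W$-test. So are $1-\theta_v$ and the constant 1. Let $\Lambda$ be their common multiplier from Lemma A.2. By (1), $\theta_v(a)$ is the value of $v$ whenever $a$ is coherent.

For a top node $v$, the count $\sigma_v$ is a sum of at most $N$ Boolean functions of at most $c$ basic nodes each. Substitute $\theta_u$ for each basic node $u$, and call the result $\hat\sigma_v(a)$. By its truth table, each of these Boolean functions is a sum of at most $2^c$ products of exactly $c$ tests, after padding with the constant test. Since $c$ is constant, $\Lambda^c\hat\sigma_v$ is short.

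Define
$$
\begin{aligned}
P(a)={}&\sum_{I,J\in\mathcal I}[a_I\text{ and }a_J\text{ disagree on }I\cap J]\\
&+[\text{the top values }\tau_v(s_v)\text{ make the output }0]\\
&+\sum_{v\text{ top}}\big(\Lambda^c\hat\sigma_v(a)-\Lambda^cs_v\big)^2 .
\end{aligned}
$$
Each indicator depends on at most $c$ coordinates, each with at most $(N+1)^c$ values, so it is short by enumeration. The function $\Lambda^cs_v$ is short because it is the sum, over $j\le N$, of $\Lambda^cj$ copies of $[s_v=j]$. Hence $P$ is short.

Clearly $P\ge0$. It vanishes exactly when $a$ is coherent, every $s_v$ is the true count of $v$, and the output is 1. Its zeros therefore correspond bijectively to the satisfying assignments with $k$ ones. Apply Lemma A.1 to $\pm P$. ∎

## B. Proof of Proposition 4.2

**From symmetric circuits to coverage.** Apply Proposition 4.1 with the minus sign. For each list, create $|U|+1$ new elements and add them to every set of that list. Pool the lists into one indexed family, and put $t'=t+K(|U|+1)$.

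A selection that misses a list covers at most $|U|+(K-1)(|U|+1)<t'$ elements. So the selections of at most $K$ sets that cover at least $t'$ elements use exactly one set per list, and they are exactly the zeros of $P$. This is a parsimonious reduction to Maximum $K$-Coverage.

**From these instances to majority circuits.** Discard elements that lie in no set, and let $r$ elements remain. Take one input per set, an input $y_0$, and $2K+2$ dummy inputs. We ask for assignments with $K+1$ ones, and use the following majority gates.

- The gate $Z$ reads all inputs. It outputs 0 on every such assignment.
- For an element $u$ that lies in $r_u$ sets, $G_u$ has one wire from each of those sets and $r_u$ wires from $y_0$.
- The gate $G$ has one wire from each $G_u$, $r$ wires from $y_0$, and $2t'-1$ wires from $Z$.
- The output has one wire from $G$ and one from $y_0$, so it is their conjunction.

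Suppose $y_0=1$. Then $G_u=1$ exactly when $u$ is covered, and $G=1$ exactly when at least $t'$ elements are covered. This requires $K$ sets, so no dummy input can be selected. The reduction is thus parsimonious, and the circuit has depth 3 and weft at most 2. This proves the first assertion, and hardness in (i).

Every Maximum $k$-Coverage instance is a threshold gate over OR gates, so membership in (i) follows from the first assertion.

**Part (ii).** Take a coverage instance with $r$ elements and target $t'\ge1$. Use one feature per set. For each element, use a perceptron that computes the OR of the sets containing it. Add $r$ constant-1 perceptrons and $2t'$ constant-0 perceptrons. The majority is 1 exactly when at least $t'$ elements are covered. Taking $x=\mathbf 0$ and $d=k$ proves hardness.

For membership, let $y_j$ indicate that feature $j$ is flipped. A perceptron is a symmetric gate with $|w_j|$ wires from either $y_j$ or $\neg y_j$, for each $j$. One more symmetric gate tests whether the vote differs from $f(x)$. Adding $d$ dummy inputs turns "at most $d$ flips" into "exactly $d$ ones". ∎

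## C. Proof of Proposition 4.3

**Hardness.** Take the set system of Proposition 4.1 with the plus sign. Put $\lambda_i=\max(1,\lceil\log_2|X_i|\rceil)$, and give the members of $X_i$ distinct $\lambda_i$-bit names. Encode names by $0\mapsto01$ and $1\mapsto10$, so that each codeword has exactly $\lambda_i$ ones.

Use $2\lambda_i$ selector features for list $i$, and one feature for each element of $U$. Tree $T_i$ reads its selector in pairs. It rejects on a pair 00 or 11, or on an unused name. Having read the name of $a_i$, it reads the features in $A_{i,a_i}$, rejects at the first zero, and accepts if there is none. It has $O(|X_i|(|U|+1))$ leaves.

Adding $K-1$ constant-0 trees gives a majority ensemble that computes $f=\bigwedge_iT_i$. Thus
$$f(z)=1\iff\text{the selectors encode some }a\in X\text{ and }z\text{ is 1 on }\textstyle\bigcup_iA_{i,a_i}.\tag{2}$$
We have $f(\mathbf 0)=0$, and the smallest contrastive reason at $\mathbf 0$ has size $\sum_i\lambda_i+\min_a\operatorname{cov}(a)$. This is at most $d=\sum_i\lambda_i+t$ exactly when $P$ has a zero.

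**Membership.** Associate with each leaf the set of literals on its path. Two leaves *conflict* if they contain opposite literals. A *consistent tuple* consists of one leaf per tree, with no conflicts. The subcubes defined by the consistent tuples partition $\{0,1\}^n$. On each subcube, $f$ equals the vote of the leaf labels.

For $b\in\{0,1\}$, let $\Psi_b$ be a CNF with one variable $y_\ell$ per leaf and the following clauses:

1. for each tree, the OR of its leaves;
2. for each conflicting pair, $\neg y_\ell\vee\neg y_{\ell'}$;
3. for each pattern $\pi\in\{0,1\}^k$ whose vote is not $b$, the OR of all leaves whose label differs from the entry of $\pi$ for their tree.

It has fpt size under either voting rule. Its satisfying assignments with $k$ ones are exactly the consistent tuples with vote $b$.

Given nonnegative integer weights $e(\xi)$ on literals $\xi$, let $G_e$ be a symmetric gate that receives, for each $\xi$, exactly $e(\xi)$ wires from the OR of the leaves containing $\xi$. Its count is the total weight of the union of the selected leaves. The circuit $\Psi_b\wedge G_e$ has constant depth and weft at most 2.

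For MCR, take $b=1-f(x)$. Give weight 1 to the literals that are false at $x$ and weight 0 to the others, and let $G_e$ accept counts at most $d$. The circuit then has a satisfying assignment with $k$ ones exactly when some point within distance $d$ of $x$ is classified differently. Proposition 4.2 gives membership. ∎

## D. Proof of Proposition 4.4

**Hardness.** Start with the set system used in Appendix C, and let $L$ be least with $2^L>|X|$. Replace every element by $L$ copies before building the trees. By (2), in terms of the original system,
$$|f^{-1}(1)|=\sum_{a\in X}2^{L(|U|-\operatorname{cov}(a))}.$$
There are fewer than $2^L$ summands, so no carries occur in base $2^L$. The digit in position $|U|-t$ is therefore the number of zeros of $P$. If $t>|U|$, there are no zeros.

One CC query with $S=\emptyset$ determines $|f^{-1}(1)|$. So do $n$ uniform SHAP queries, by the efficiency identity $\sum_i\phi_i=f(x)-\mathbb Ef$.

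**Computing expectations.** We show how to compute $\mathbb E_pf$ with a #W(Maj)[2] oracle, for any rational product distribution $p$. Write the probability of each literal $\xi$ as $n_\xi/Q$, with a common denominator $Q\ge2$ of polynomial bit length. Then
$$\mathbb E_pf=\sum_{(\ell_1,\dots,\ell_k)}\ \prod_{\xi\in\ell_1\cup\dots\cup\ell_k}\frac{n_\xi}{Q},$$
where the sum ranges over consistent tuples with vote 1. Hence $M=Q^n\,\mathbb E_pf$ is an integer in $[0,Q^n]$. Add to $\Psi_1$ the clause $\neg y_\ell$ for every leaf that contains a literal of probability zero.

Let $q$ be a prime that divides neither $Q$ nor any nonzero $n_\xi$. By exhaustive search, find a generator $\zeta$ of $\mathbb F_q^*$ and exponents $0\le e(\xi)<q$ with $\zeta^{e(\xi)}=n_\xi Q^{-1}$. Put $e(\xi)=0$ when $n_\xi=0$.

For $0\le j\le nq$, let $M_j$ be the number of satisfying assignments of $\Psi_1\wedge G_e$ with $k$ ones, where $G_e$ accepts only the count $j$. By Proposition 4.2, each $M_j$ costs one oracle query. We have
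$$M\equiv Q^n\sum_jM_j\zeta^j\pmod q.$$
At most $(2n+1)\log_2Q$ primes are excluded. Among the first $(3n+1)\lceil\log_2Q\rceil+1$ primes, the admissible ones therefore have product greater than $Q^n$. All these primes have polynomial magnitude, so Chinese remaindering recovers $M$ in fpt time.

**CC.** Give the features in $S$ the marginals $x_j$, and the others marginal $1/2$. The answer is $\mathbb E_pf$ or $1-\mathbb E_pf$, according to $f(x)$.

**SHAP.** For $s\in[0,1]$, give each feature $j\ne i$ the marginal $sx_j+(1-s)p_j$. Let $F(s)$ be the expectation of $f$ when feature $i$ has marginal $x_i$, minus its expectation when feature $i$ has marginal $p_i$. Each $j\ne i$ is independently fixed to $x_j$ with probability $s$, and otherwise drawn from $p$. Hence
$$F(s)=\sum_{S\subseteq[n]\setminus\{i\}}s^{|S|}(1-s)^{n-1-|S|}\big(v(S\cup\{i\})-v(S)\big).$$
The beta integral gives $\phi_i=\int_0^1F(s)\,ds$. Since $\deg F<n$, we can evaluate $F$ at $1/n,2/n,\dots,1$, interpolate, and integrate exactly. ∎

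## E. Proof of Proposition 4.5

**Membership.** A set $S$ fails to be sufficient exactly when some consistent tuple has vote different from $f(x)$ and contains no literal that is false at $x$ on a feature of $S$.

Take existential variables $s_j=[j\in S]$. With auxiliary existential variables, a polynomial-size 3-CNF $\Phi$ expresses $|S|\le d$. The universal variables form $k+1$ groups: the leaves of each tree, and the patterns in $\{0,1\}^k$ whose vote differs from $f(x)$. Let $\Theta$ be the OR of the conjunctions of the following pairs:

- two distinct variables in one group;
- two conflicting leaves;
- a pattern and a leaf whose label disagrees with it;
- $s_j$ and a leaf containing the literal on feature $j$ that is false at $x$.

A universal assignment with $k+1$ ones falsifies $\Theta$ exactly when it describes a tuple showing that $S$ is insufficient. The circuit $\Phi\wedge\Theta$ has constant depth and weft 1, as required.

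**Hardness.** Let $C(\alpha,\beta)$ have size $N$, depth $h$, weft 1, and $\nu$ universal inputs. Assume $1\le k\le\nu$ and that there is a top node, since otherwise the instance is trivial. Use the notation of Appendix A.2, and write $\mathcal I=\{I_1,\dots,I_J\}$.

Every top node $v$ is basic. Fixing $\alpha$ and expanding in $\beta$, we obtain (1) with integer coefficients $\gamma_{v,T}(\alpha)\in[-W,W]$. They are computable from $\alpha$ in polynomial time.

Introduce a variable $b_{v,T,s}$ for each top node $v$, each $T\subseteq[\nu]$ with $|T|\le c$, and each integer $s\in[-W,W]$. The Cook–Levin construction gives a polynomial-size 3-CNF $\Phi$ with nonempty clauses, on a variable set $V$ that includes $\alpha$ and these variables. An assignment to $\alpha$ and the $b$'s extends to a model of $\Phi$ exactly when
$$b_{v,T,s}=[\gamma_{v,T}(\alpha)\ne s]\quad\text{for all }v,T,s.\tag{3}$$

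*Features.* There is one feature for each of the $2|V|$ literals over $V$. Further features form binary registers that hold $j_1,\dots,j_k\in[\nu]$, and integers $s_{v,0},\dots,s_{v,J}\in[-JW,JW]$ for each top node $v$.

*Trees.* The tree $T_0$ accepts exactly the indicator vectors of the pairs $\{u,\neg u\}$ for $u\in V$, and of the clauses of $\Phi$. A trie for these vectors has polynomial size. We also build the following *checking trees*, each of which rejects if a register that it reads is out of range.

1. For each $i<k$, a tree checks $j_i<j_{i+1}$.
2. For each top $v$ and each $l\in[J]$, a tree reads the registers needed to compute $T=\{j_i:i\in I_l\}$ and $s=s_{v,l}-s_{v,l-1}$. It accepts if $|s|\le W$ and the feature of the positive literal $b_{v,T,s}$ equals 1.
3. One tree checks that all $s_{v,0}$ are 0, and that the top values $\tau_v(s_{v,J})$ make the output of $C$ equal to 0.

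Each checking tree reads at most $2c$ registers and one further feature on any path, so it has size $2^{O(k)}N^{O(1)}$. Their number $r$ is at most $k+c2^k$.

Take the checking trees, $r$ copies of $T_0$, and one constant-1 tree. Their majority $f$ equals 1 exactly when $T_0$ accepts or all checking trees accept. Put $x=\mathbf 0$ and $d=|V|$. Both $T_0$ and the trees of type 2 reject $\mathbf 0$, so $f(x)=0$.

*Correctness.* A sufficient reason meets the support of every vector that $T_0$ accepts. If its size is at most $|V|$, it therefore contains exactly one literal per variable, contains no register feature, and meets every clause. So it is the set of true literals of a model of $\Phi$.

Let $S$ be the set of true literals of any model, and let $\alpha$ be the existential assignment in that model. We claim that $S$ is sufficient exactly when $C(\alpha,\beta)=1$ for all $\beta$ with $k$ ones.

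Suppose $z$ vanishes on $S$ and $f(z)=1$. Then $T_0(z)=0$, so all checking trees accept. Each literal $b_{v,T,s}$ queried by a tree of type 2 lies outside $S$, so $s=\gamma_{v,T}(\alpha)$ by (3). Summing over $l$ and using (1), we find that $s_{v,J}$ is the count of $v$ on the assignment $\beta$ with ones at $j_1<\dots<j_k$. The last tree then gives $C(\alpha,\beta)=0$.

Conversely, suppose $C(\alpha,\beta)=0$ for some $\beta$ with $k$ ones. Write the positions of its ones and the partial sums of (1) into the registers. Set the literal features in $S$ to 0 and all other literal features to 1. All checking trees accept, so $S$ is not sufficient.

This proves the claim. Every $\alpha$ extends to a model of $\Phi$, so the reduction is correct. ∎

## F. Proof of Proposition 5.1

Let $C(y,w)$ be a circuit with $N$ nodes, built from NOT gates and binary AND gates, where $y\in\{0,1\}^\nu$. Say that $C$ *accepts* $y$ if $C(y,w)=1$ for every $w$. Assume that the accepted set is nonempty and upward closed, and let $\operatorname{opt}(C)$ be the least number of ones in an accepted vector. We use the following result on this problem, known as Monotone Minimum Weight Word.

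**Theorem F.1** (Umans, 1999; Ta-Shma et al., 2007)**.** *For every $\eta>0$ it is $\Sigma_2^P$-hard, given such a circuit and $d\ge1$, to distinguish $\operatorname{opt}(C)\le d$ from $\operatorname{opt}(C)>N^{1-\eta}d$.*

Fix an integer $r\ge1$. We construct, in polynomial time, two perceptrons on $n=O(N^{1+3/r})$ features whose smallest sufficient reason has size exactly $\operatorname{opt}(C)$. Choosing $r$ and $\eta$ with $(1-\eta)/(1+3/r)>1-\varepsilon$ then proves the proposition.

### F.1 Encoding Boolean Values

Put $q=\lceil(2N+1)^{1/r}\rceil$, $H=\{1,\dots,q\}$ and $E=\{q+1,\dots,5q\}$. Let $L:\mathbb Q^E\to\mathbb Q^H$ be the linear map that interpolates a polynomial of degree less than $4q$ and evaluates it on $H$. Let $V\subseteq\mathbb Q^E$ consist of the evaluations of polynomials of degree less than $2q$. With squares taken entrywise,
$$L(u^2)=(Lu)^2\qquad(u\in V).\tag{4}$$

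We define linear maps $L_j:\mathbb Q^{E^j}\to\mathbb Q^{H^j}$ and subspaces $V_j\subseteq\mathbb Q^{E^j}$ recursively. Let $V_0=\mathbb Q$, and let $L_0$ be the identity. For $j\ge1$, a vector $u\in\mathbb Q^{E^j}$ has *slices* $u_e=u(e,\cdot)$ for $e\in E$, and *columns*
$$u^{[a]}=\big((L_{j-1}u_e)(a)\big)_{e\in E}\qquad(a\in H^{j-1}).$$
Put $(L_ju)(\cdot,a)=Lu^{[a]}$. Let $V_j$ consist of the vectors whose slices all lie in $V_{j-1}$ and whose columns all lie in $V$. Since $r$ is fixed, the matrix of $L_r$ and equations for $V_r$ are computable in polynomial time.

Put $\delta=(5q)!$ and $\Gamma=\delta(5q)^{2q}$.

**Lemma F.2.** *For every $j\ge0$:*

1. *$L_j(u^2)=(L_ju)^2$ for all $u\in V_j$.*
2. *Let $b\in\mathbb Z^{H^j}$, and let $F\subseteq E^j$ have fewer than $q^j$ elements. There is an integer vector $u\in V_j$ that vanishes on $F$ and satisfies $L_ju=\delta^jb$ and $\|u\|_\infty\le\Gamma^j\|b\|_\infty$.*

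*Proof.* Both statements are immediate for $j=0$. Let $j\ge1$.

For the first, induction shows that the columns of $u^2$ are the squares of the columns of $u$. Now apply (4).

For the second, call $e\in E$ *heavy* if at least $q^{j-1}$ points of $F$ have first coordinate $e$. Fewer than $q$ elements are heavy. For each $a\in H^{j-1}$, let $P_a$ be the Lagrange interpolant that equals $\delta\,b(i,a)$ at each $i\in H$ and vanishes at each heavy element. It has fewer than $2q$ interpolation nodes, so its degree is less than $2q$.

The Lagrange denominator at node $i$ divides $(i-1)!\,(5q-i)!$, and hence divides $\delta$. So for $e\in E$ the value $P_a(e)$ is an integer, and
$$|P_a(e)|\le q\,\delta\,(5q)^{2q-2}\|b\|_\infty\le\Gamma\|b\|_\infty.$$

For heavy $e$, put $u_e=0$. For every other $e$, obtain $u_e$ by induction from the target $(P_a(e))_a$ and the set $\{e':(e,e')\in F\}$. Then $u$ vanishes on $F$ and obeys the norm bound. Its column $u^{[a]}$ is the evaluation of $\delta^{j-1}P_a$ on $E$. Thus $u\in V_j$ and $L_ju=\delta^jb$. ∎

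### F.2 The Reduction

**From the circuit to equations.** Introduce *main features* $z\in\{0,1\}^\nu$, a Boolean unknown $b_v$ for each node of $C$, and a Boolean slack $b'_v$ for each AND gate. Let $\mathcal E(z,b)$ be the following system:

- $b_{y_j}+z_j=1$ for each $j\in[\nu]$;
- $b_v+b_{v_1}=1$ for each gate $v=\neg v_1$;
- $b_{v_1}+b_{v_2}=2b_v+b'_v$ for each gate $v=v_1\wedge v_2$;
- $b_{\mathrm{out}}=0$.

For a given $z$, it has a Boolean solution exactly when $C$ does not accept $\mathbf 1-z$. By upward closure, for $S\subseteq[\nu]$,
$$C\text{ accepts }\mathbf 1_S\iff\mathcal E\text{ has no Boolean solution with }z_S=\mathbf 0.\tag{5}$$
There are at most $2N<q^r$ unknowns in $b$. After padding with unused unknowns, we index them by $H^r$.

**Auxiliary features.** For each $e\in E^r$, create a block of features. It contains $O(q\log q)$ bits that represent an integer $u(e)$ in two's complement, enough for all values in $[-\Gamma^r,\Gamma^r]$. For each pair $\alpha,\alpha'$ of these bits, it contains two more features $\pi,\pi'$ subject to
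$$\alpha+\alpha'=2\pi+\pi'.$$
This equation forces $\pi=\alpha\alpha'$, and it can always be satisfied. Subject to these block equations, both $u(e)$ and $u(e)^2$ are linear forms in the features of the block. The value $u(e)=0$ is represented by the all-zero block.

The total number of features is
$$n=\nu+(4q)^r\cdot O(q^2\log^2q)=O(N^{1+3/r}).$$

Let $\mathcal E'$ consist of the block equations together with
$$u\in V_r,\qquad L_r(u^2)=\delta^rL_ru,\qquad\mathcal E(z,\delta^{-r}L_ru).$$
All of these are linear equations in the features. They have two properties.

**(a)** Every Boolean solution of $\mathcal E'$ gives a Boolean solution of $\mathcal E$ with the same $z$. Indeed, by Lemma F.2(1), the vector $b=\delta^{-r}L_ru$ satisfies $b^2=b$.

**(b)** Take any Boolean solution $(z,b)$ of $\mathcal E$ and any set of fewer than $q^r$ auxiliary features. Then $\mathcal E'$ has a Boolean solution with the same $z$ that vanishes on those features. To see this, apply Lemma F.2(2) with $F$ indexing the blocks that contain them. Those blocks become all zero, and $L_r(u^2)=(\delta^rb)^2=\delta^rL_ru$.

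**From equations to two perceptrons.** Clear denominators, and write $\mathcal E'$ as $\ell_0=\dots=\ell_s=0$ with integer affine forms $\ell_j$. Choose an integer $R$ that exceeds, for each form, the sum of the absolute values of its coefficients and constant term. Put $\ell=\sum_jR^j\ell_j$. Its coefficients have polynomial bit length.

At a Boolean point, $\ell=0$ holds only if every $\ell_j$ vanishes. Otherwise the first nonzero $\ell_j$ would be a multiple of $R$, although $|\ell_j|<R$.

Take the perceptrons $[\ell\ge1]$ and $[\ell\le-1]$. Their majority ensemble is $f=[\ell\ne0]$. Their weighted ensemble with weights $-1,-1$ is $1-f$, which has the same sufficient reasons.

**Correctness.** Let $x=\mathbf 0$. Since $C$ accepts $\mathbf 1$, (5) and (a) give $f(x)=1$. So a set of features is sufficient exactly when no Boolean solution of $\mathcal E'$ vanishes on it.

If $C$ accepts $\mathbf 1_S$, then $S$ is sufficient by (5) and (a). A smallest sufficient reason $S'$ therefore satisfies
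$$|S'|\le\operatorname{opt}(C)\le\nu<q^r.$$
Let $S$ be the set of main features in $S'$. If $C$ did not accept $\mathbf 1_S$, then (5) and (b) would give a Boolean solution of $\mathcal E'$ that vanishes on $S'$, a contradiction. Hence $\operatorname{opt}(C)\le|S|\le|S'|$, and the two optima are equal. ∎
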